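# The size of Bayesian conditional models: a tower for the exact rule, an exponential for the approximate rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many worlds are needed when conditionals are nested and their probabilities have to be conditional probabilities. A finite prior with at least three possible worlds is given. If the rule holds exactly up to nesting depth $d$, the least number of worlds is a tower of exponentials of height $d+O(1)$. The lower bound assumes no logical law for the conditional. Approximate models are then studied, for normal conditionals (conjunction rule, identity, consistency, modus ponens) with unrestricted nesting. If an error $\varepsilon$ is tolerated, below a positive threshold depending on the prior, the least asymptotic growth factor per level of nesting lies between $(1-\varepsilon)^2/4\varepsilon$ and $(1+\varepsilon)^2/4\varepsilon$. A finite normal model has an error of at least $3-2\sqrt2-q^2$, where $q$ is the largest probability of a world. The constant $3-2\sqrt2$ is optimal.

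## 1 Introduction

Dambreville [3] defines the logics DmBL and DmBL$_*$, in which the Bayesian conditional $(\psi|\phi)$ is a proposition and may be nested freely. A probability over the classical propositions is extended in such a way that
$$P\bigl((\psi|\phi)\bigr)=P(\phi\wedge\psi)/P(\phi)\qquad\text{whenever }P(\phi)>0.\tag{1}$$
Rule (1) is also known as Stalnaker's thesis. The triviality of Lewis [14] is avoided by adding new worlds, and the model of DmBL$_*$ is a limit of finite partial models. These grow so fast that the example of [3] stops after one step.

Is this growth a defect of the construction, or is it forced by (1)? And does it disappear when (1) is only required approximately? Any use of nested conditionals for computing with uncertain information depends on the answers.

The existing results are mostly qualitative. Hájek [10, 11] proved that a non trivial finite space always has a conditional probability which is the probability of no event. Hall [13] extended the impossibility of (1) to countable spaces, under mild assumptions; see also [12]. Infinite models with unrestricted nesting are constructed by van Fraassen [17], Dambreville [3, 4] and Bacon [1]; a recent account is in [6]. For one level of conditioning over $n$ worlds, the algebra of Flaminio, Godo and Hosni [9] has $n!$ atoms. Also at one level, a gap between exact and approximate solutions is known for the related problem of min-wise independent permutations [2]. To our knowledge, neither the growth with the depth nor the best error of a finite model has been determined.

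Let $N_d$ be the number of worlds of positive probability which are distinguished by the propositions of depth at most $d$, and assume $N_0\ge3$. Three regimes are established.

- **Exact rule.** $N_d$ is at least a tower of height $d-d_0$, where $d_0$ is an absolute constant, whatever the logic of the conditional. Iterating Hájek's theorem only gives $N_d\geq N_0+d$. For each prior, a model of DmBL$_*$ achieves the height $d+O(1)$.
- **Small error $\varepsilon$.** For normal conditionals, and $\varepsilon$ below an explicit threshold depending on the prior, $\liminf N_d^{1/d}\ge(1-\varepsilon)^2/4\varepsilon$. Every integer above this bound is a sufficient growth factor.
- **Large error.** Finite normal models exist for every error above $3-2\sqrt2\approx0.1716$. No smaller constant works for all priors.

The tower bound rests on an arithmetical lemma: the reciprocals of a sum of three symmetric $n$-element sets contain at least of the order of $n^{1/4}$ numbers with distinct subset sums. Its proof uses the product formula of number fields.

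Section 2 gives the definitions. Section 3 treats the exact models and section 4 the approximate models. The two long proofs are in appendices A and B.

## 2 Definition of the models

**Conditional spaces.** A *conditional space* consists of:

- a Boolean algebra $M$ of subsets of a set $W$;
- a finitely additive probability $P$ over $M$;
- an arbitrary function $f:M\times M\to M$;
- a finite subalgebra $M_0$.

The set $f(B,A)$ represents the conditional of $B$ given $A$, and $M_0$ represents the classical propositions. The complement of $A$ is denoted $\bar A$. The notation $P(B|A)$ always means $P(A\cap B)/P(A)$.

**Depth and worlds.** Let $M_{d+1}$ be the algebra generated by $M_d$ and the sets $f(B,A)$ with $A,B\in M_d$. It is finite. Replacing $M$ by a subalgebra, it is assumed that $M=\bigcup_dM_d$.

A *world of depth $d$* is an atom of $M_d$ with positive probability, and $N_d$ is the number of these worlds. The *prior* $\pi$ is the restriction of $P$ to $M_0$. The probabilities of its worlds are $\pi_1\ge\pi_2\ge\cdots$. The *growth factor* is
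$$\Lambda=\liminf_{d\to\infty}N_d^{1/d}\in[1,\infty].$$

**Error.** The *error* of the space is
$$\varepsilon=\sup\bigl\{\,|P(f(B,A))-P(B|A)|\ :\ A,B\in M,\ P(A)>0\bigr\}.$$
The space is *exact* if $\varepsilon=0$.

**Normal spaces.** The space is *normal* if, for $P(A)>0$ and all $B,C$:

- **n1** (conjunction). $f(B\cap C,A)=f(B,A)\cap f(C,A)$;
- **n2** (identity and consistency). $f(A,A)=W$ and $f(\emptyset,A)=\emptyset$;
- **n3** (modus ponens). $A\cap f(B,A)\subset B$.

**Notations.** The tower function is given by $\mathrm{tw}(0)=1$ and $\mathrm{tw}(i+1)=2^{\mathrm{tw}(i)}$. For $\lambda>0$, set
$$e(\lambda)=\bigl(\sqrt{\lambda+1}-\sqrt\lambda\bigr)^2=\max_{0\le y\le1}\frac{y(1-y)}{\lambda+y}.\tag{2}$$
The maximum is reached at $y=\sqrt{\lambda(\lambda+1)}-\lambda$. The function $e$ is decreasing, its inverse is $\varepsilon\mapsto(1-\varepsilon)^2/4\varepsilon$, and $e(1)=3-2\sqrt2$.

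**Discussion.** For $A\neq\emptyset$, the properties $\beta1$–$\beta4$ of [3] say that $f(\cdot,A)$ is a Boolean morphism with $f(A,A)=W$ and $A\cap f(B,A)=A\cap B$. A conditional model for DmBL$_*$ also satisfies $\beta6w$: $f(B,A)=B$ implies $f(B,\bar A)=B$. All these models are normal. So are the centered models of Stalnaker and of Lewis, when every world is accessible from every other. Conditional excluded middle is not assumed.

## 3 Exact models

### 3.1 Lower bound

A finite family of real numbers is *dissociated* if its subfamilies have pairwise distinct sums; see [16] for background. If $D$ is a maximal dissociated subfamily of a given family, then every member of that family is a combination of $D$ with coefficients in $\{-1,0,1\}$. A set $X$ of numbers is *symmetric* if $X=\xi-X$ for some $\xi$.

**Reciprocal lemma.** *Let $X,Y,Z$ be symmetric sets of $n$ real numbers each, with $0\notin X+Y+Z$. Then $\{1/S:S\in X+Y+Z\}$ has a dissociated subset with at least $n^{1/4}/20-\ln n$ elements.*

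The proof is in appendix A. The following known result is also needed.

**Hájek's theorem [10, 11].** *If a finite probability algebra has at least three atoms of positive probability, then one of its conditional probabilities is not the probability of any of its elements.*

The lower bound is stated for finite chains, so that it applies to partial models.

**Theorem 1 (tower).** *There is an absolute constant $d_0$ with the following property. Let $M_0\subset\dots\subset M_d$ be finite Boolean algebras with a probability $P$, where $N_0\ge3$ and $d\ge d_0$. Assume that, for $j<d$, every conditional probability of $M_j$ is the probability of an element of $M_{j+1}$. Then*
$$N_d\ge\mathrm{tw}(d-d_0).$$

Interpretation: every exact conditional space with $N_0\geq3$ has a non elementary size. No change of the logic or of the probability extension avoids it.

**Proof.** Let $c_j$ be the largest number of disjoint elements of $M_j$ whose probabilities are dissociated. Clearly $c_j\le N_j$.

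Sort the worlds of depth $j$ by increasing probability, and form consecutive groups of sizes $1,2,4,\dots$ Each complete group is more probable than all the previous ones together. The probabilities of these groups are therefore dissociated, and
$$N_j+1<2^{c_j+1}.\tag{3}$$
Hájek's theorem gives $N_j\ge j+3$. By (3), $c_j$ exceeds any prescribed constant as soon as $j$ exceeds an absolute constant.

Let $j<d$, and let $m=\lfloor(c_j-1)/3\rfloor$. Take disjoint $E_0,\dots,E_{3m}\in M_j$ with dissociated probabilities. Divide $P(E_1),\dots,P(E_{3m})$ into three blocks of $m$ numbers. Let $X,Y,Z$ be the sets of subset sums of the blocks, with $X$ translated by $P(E_0)$. These sets are symmetric and have $2^m$ elements each.

Every $S\in X+Y+Z$ equals $P(A)$ for some $A\in M_j$ containing $E_0$. Thus $P(E_0)/S=P(E_0|A)$ is the probability of an element of $M_{j+1}$. By the reciprocal lemma, $M_{j+1}$ has $L$ elements with dissociated probabilities, where
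$$L\ge2^{m/4}/20-m\ln2\ge2^{c_j/13}$$
if $c_j$ is large enough.

These $L$ elements need not be disjoint. Let $D$ be a maximal dissociated subfamily of the probabilities of the worlds of depth $j+1$, so that $|D|\le c_{j+1}$. Each of the $2^L$ distinct subset sums of our $L$ probabilities is an integer combination of $D$, with coefficients of absolute value at most $LN_{j+1}$. Hence
$$2^L\le(2LN_{j+1}+1)^{c_{j+1}}.$$
By (3), this gives $L\le c_{j+1}(c_{j+1}+2+\log_2L)$. For large $L$, it follows that $c_{j+1}\ge\sqrt L/2$.

Thus $c_{j+1}\ge2^{c_j/27}$ whenever $c_j$ exceeds an absolute constant. Put $x_j=c_j/54$. For a suitable absolute $d_0$ and $d_0\le j<d$, we have $x_j\ge6$ and
$$x_{j+1}\ge2^{2x_j}/54\ge2^{x_j}.$$
Therefore $N_d\ge x_d\ge\mathrm{tw}(d-d_0)$. □□□

### 3.2 Construction of a model for DmBL$_*$

The next construction is a variant of the interval models of van Fraassen [17] and Bacon [1]. What matters here is its size.

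**Theorem 2.** *Every prior extends to an exact conditional space which satisfies $\beta1$–$\beta4$ and $\beta6w$, and for which $N_d\le\mathrm{tw}(d+i)$ for all $d$. Here $i$ is any integer with $2N_0\le\mathrm{tw}(i)$.*

**Proof.** Take $W=[0,1)$, with the Lebesgue measure and the finite unions of intervals $[a,b)$. Represent the worlds of the prior by consecutive intervals. Set $f(B,\emptyset)=f(B,W)=B$.

For any other $A$, define $\tau:W\to[0,1)$ by
$$\tau(x)=P\bigl([0,x)\,|\,A\bigr)\ \text{ on }A,\qquad\tau(x)=P\bigl([0,x)\,|\,\bar A\bigr)\ \text{ on }\bar A.$$
On each of $A$ and $\bar A$, this is an increasing bijection onto $[0,1)$, which carries the conditional probability to the Lebesgue measure. Set
$$f(B,A)=\tau^{-1}\bigl(\tau(A\cap B)\bigr).$$
Exactness and $\beta1$–$\beta4$ follow. Each of the equalities $f(B,A)=B$ and $f(B,\bar A)=B$ says that $B$ is a union of fibres of $\tau$. This proves $\beta6w$.

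Assume that the elements of $M_d$ are unions of cells of a partition into $K_d$ intervals. Each non trivial $A\in M_d$ creates at most $K_d$ new cut points, for all $B\in M_d$ together. One may thus take $K_0=N_0$ and $K_{d+1}\le K_d2^{K_d}$. Then $2K_{d+1}\le2^{2K_d}$, and the bound follows. □□□

## 4 Approximate models

All the spaces of this section are normal, except in the final discussion.

### 4.1 Selection of a world

Let $\Omega$ be the Stone space of $M$. Its points are the decreasing sequences made of one atom of each $M_j$. Identify $M$ with the algebra of clopen subsets of $\Omega$, and extend $P$ to a Borel probability. For $x\in\Omega$, let $[x]_j$ be the atom of $M_j$ containing $x$, and let $p_j(x)=P([x]_j)$.

**Selection lemma.** *Let $A\in M_k$, with $u=P(\bar A)<1$. There is a continuous map $s:\bar A\to A$ such that*
$$s\bigl([x]_{j+1}\bigr)\subset[s(x)]_j\qquad(x\in\bar A,\ j\ge k),\tag{4}$$
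*and such that the measure $\sigma(B)=P(s^{-1}B)$ satisfies*
$$\sigma(B)-\frac u{1-u}P(B)\le\varepsilon\qquad\text{for every Borel }B\subset A.\tag{5}$$

**Proof.** Let $x\in\bar A$. By n1 and n2, $\{B:x\in f(B,A)\}$ is a proper filter containing $A$. Its intersection is a non empty closed set $F(x)\subset A$. By compactness, $x\in f(B,A)$ if and only if $F(x)\subset B$.

Order the atoms of each $M_j$ compatibly with refinement. This orders $\Omega$ lexicographically. Let $s(x)$ be the least point of $F(x)$, so that $[s(x)]_j$ is the first atom of $M_j$ which meets $F(x)$. An atom $c$ meets $F(x)$ if and only if $x\notin f(\bar c,A)$. For $j\ge k$, this depends only on $[x]_{j+1}$. This proves (4) and the continuity.

Let $B\subset A$ be clopen, and let $C=A\setminus B$. By n3, $f(C,A)\subset C\cup s^{-1}C$. Since $\sigma(A)=u$,
$$\varepsilon\ \ge\ \frac{P(C)}{1-u}-P(C)-\sigma(C)\ =\ \sigma(B)-\frac u{1-u}P(B).$$
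Borel sets are approximated by clopen sets for the measure $P+\sigma$, which gives (5). □□□

### 4.2 Finite and discrete models

The space is *discrete* if $P$ is carried by countably many points of $\Omega$. This includes the finite spaces, and the countably additive probabilities on a countable set $W$.

**Theorem 3 (discrete models).** *Consider a discrete normal space with $N_0\ge3$, and with point masses $q_1\ge q_2\ge\cdots$. Then*
$$\varepsilon\ge3-2\sqrt2-q_1^2\qquad\text{and}\qquad\varepsilon\ge\pi_3/4.$$

Interpretation: refining a finite model does not bring it near rule (1). When all the worlds are light, some conditional is wrong by at least $0.17$.

**Proof.** Complete the sequence of masses by zeros if it is finite. Let $x_1,\dots,x_m$ be the $m$ heaviest points, with total mass $u<1$. Apply the selection lemma with $\bar A=[x_1]_j\cup\dots\cup[x_m]_j$, for large $j$.

The set $B=\{s(x_1),\dots,s(x_m)\}$ satisfies $\sigma(B)\ge u$. It contains none of the $x_i$, so $P(B)\le q_{m+1}+\dots+q_{2m}\le u$. Letting $j\to\infty$ in (5) gives
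$$\varepsilon\ \ge\ u\left(1-\frac{q_{m+1}+\dots+q_{2m}}{1-u}\right)\ \ge\ \frac{u(1-2u)}{1-u}\ =\ 3-2\sqrt2-\frac{2(u-u_*)^2}{1-u},\tag{6}$$
where $u_*=1-1/\sqrt2$.

The first assertion is trivial if $q_1\ge\sqrt2-1$. Otherwise, choose $m$ with $|u-u_*|\le q_1/2$. Then $u\le1/2$, and (6) proves it.

If $q_1\le1/4$, the first assertion gives $\varepsilon>1/12\ge\pi_3/4$. If $q_1>1/4$, take $m=1$ in (6). One of the three heaviest worlds of the prior contains neither $x_1$ nor $x_2$. Hence $\varepsilon\ge q_1(1-q_1-q_2)\ge\pi_3/4$. □□□

### 4.3 Lower bound for the growth

**Theorem 4 (growth).** *A normal space which is not discrete satisfies*
$$\Lambda\ge\frac{(1-\varepsilon)^2}{4\varepsilon},$$
*the right side being infinite if $\varepsilon=0$.*

The proof is in appendix B.

Interpretation: suppose that the worlds are equiprobable and that each one splits into $\Lambda$ parts. When $\bar A$ is small, it has too few parts for selecting all the worlds of $A$, and the worlds which are missed cause the error. The theorem says that unequal probabilities and irregular splittings cannot do better.

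### 4.4 Construction of approximate models

**Theorem 5.** *Let $\pi$ be a prior, $k\ge1$ an integer and $\eta>0$. Then $\pi$ extends to a conditional space satisfying $\beta1$–$\beta4$, with $N_d=O(k^d)$ and $\varepsilon\le e(k)+\eta$. If $\pi$ is rational, one may take $\eta=0$. If $k=1$, the space is finite.*

**Proof.** Assume first that $\pi$ is rational. Split its worlds into a total of $n$ equiprobable parts. Let $W=\{1,\dots,n\}\times\{1,\dots,k\}^{\mathbb N}$, with the uniform product probability. Let $C_j$ be the algebra of the sets depending on the first $j+1$ coordinates. Its $nk^j$ atoms are identified with words.

Set $f(B,\emptyset)=B$. For $A\neq\emptyset$, let $j$ be the least index with $A\in C_j$, and let $a$ be the number of atoms of $C_j$ in $A$. To each atom $w$ of $C_{j+1}$ in $\bar A$, assign an atom $g(w)$ of $C_j$ in $A$, as evenly as possible. Let $s$ be the identity on $A$, and let it replace the prefix $w$ by $g(w)$ on $\bar A$. Set $f(B,A)=s^{-1}B$.

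The properties $\beta1$–$\beta4$ hold. Moreover $A,B\in C_i$ implies $f(B,A)\in C_{i+1}$. Hence $N_d\le nk^d$.

An atom of $A$ receives on average $x=k(nk^j-a)/a$ words. Each word has probability $1/(a(k+x))$, which $s$ spreads uniformly over the target atom. Let $y$ be the fractional part of $x$. Exactly $ay$ atoms receive more than the average, each by $1-y$ words. The largest error for the antecedent $A$ is therefore
$$\frac{y(1-y)}{k+x}\le\frac{y(1-y)}{k+y}\le e(k).$$

For a general prior and a small $\delta>0$, split the worlds into $n$ parts with probabilities in $[(1-\delta)/n,(1+\delta)/n]$. This is possible for large $n$. Keep the same $f$. The new probability has a density in $[1-\delta,1+\delta]$ with respect to the uniform one. All probabilities and conditional probabilities thus change by $O(\delta)$, uniformly. □□□

**Corollary.** *Let $\pi$ be a prior with at least three worlds. Let $\Lambda_\pi(\alpha)$ be the infimum of the growth factors of the normal spaces with prior $\pi$ and error at most $\alpha$. If*
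$$0<\alpha<\max\bigl(\pi_3/4,\ 3-2\sqrt2-\pi_1^2\bigr),$$
*then*
$$\frac{(1-\alpha)^2}{4\alpha}\ \le\ \Lambda_\pi(\alpha)\ \le\ \frac{(1+\alpha)^2}{4\alpha}.$$
*The lower bound is attained when it is an integer and $\pi$ is rational.*

**Proof.** Since $q_1\le\pi_1$, Theorem 3 shows that these spaces are not discrete. Theorem 4 then gives the lower bound. The two bounds differ by $1$. For the upper bound, apply Theorem 5 with the least integer $k$ strictly above the lower bound, for which $e(k)<\alpha$. The last assertion is the case $\eta=0$. □□□

For example, let $\pi_1\le0.4$. An error of $1\%$ requires a growth factor of at least $24.5$, and the factor $25$ suffices.

**Discussion.** Theorem 5 with $k=1$ gives a model on $n$ equiprobable worlds with error at most $3-2\sqrt2$. The constant of Theorem 3 is therefore optimal.

Unlike Theorem 1, Theorem 3 needs a logical hypothesis. On $n$ ordered equiprobable worlds, let $f(B,A)$ consist of $A\cap B$ and of the first $\lfloor P(B|A)\,|\bar A|\rfloor$ worlds of $\bar A$. This conditional is monotone in $B$, satisfies n2 and n3, and has an error below $1/n$. It does not satisfy n1. An argument like Hájek's, which looks only at the values of the probability, thus cannot give a constant error.

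## 5 Conclusion

For a finite prior with at least three worlds, the exact Bayesian rule costs one exponentiation per level of nesting. Non elementary growth is therefore unavoidable, in the construction of [3] as in any other. For normal conditionals, tolerating a small error $\varepsilon$ reduces the cost to a factor of about $1/4\varepsilon$ per level, and this is optimal.

Some questions remain. The Corollary determines $\Lambda_\pi$ only within $1$ in general. The constant $d_0$ given by the proof is very large. Finally, the models of Theorem 5 are not required to satisfy $\beta6w$, and the cost of the independence axioms in approximate models is not determined here.

## Appendix A. Proof: reciprocal lemma

To be proved: *if $X,Y,Z$ are symmetric sets of $n$ reals and $0\notin\Sigma=X+Y+Z$, then $\{1/S:S\in\Sigma\}$ has a dissociated subset with at least $n^{1/4}/20-\ln n$ elements.*

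The regularized energy used below comes from arithmetic potential theory [7]. Its use as a distance follows Fili [8], and its comparison with a height is in the spirit of [5].

Let $1/S_1,\dots,1/S_L$ be a maximal dissociated subset. Then $L\ge1$, and every $S\in\Sigma$ satisfies a relation
$$\frac1S=\sum_{i=1}^L\frac{\gamma_i}{S_i},\qquad\gamma_i\in\{-1,0,1\}.\tag{7}$$
Only these relations will be used. Write $X=\xi-X$, $Y=\eta-Y$ and $Z=\zeta-Z$.

### A.1 Reduction to a number field

Consider the $\mathbb Q$-algebra generated by $X\cup Y\cup Z$, by the inverses of the elements of $\Sigma$, and by the inverses of the non zero differences within each of $X,Y,Z$. By the Nullstellensatz, its quotient by a maximal ideal is a number field $K$. In $K$, the three sets are still symmetric and still have $n$ elements each. Their sums are non zero, and (7) still holds. It may thus be assumed that $X,Y,Z\subset K$.

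For each place $v$ of $K$, let $|\cdot|_v$ extend the usual real or $p$-adic absolute value. Let $w_v=[K_v:\mathbb Q_v]/[K:\mathbb Q]$. The weights of the infinite places sum to $1$. The product formula says that
$$\sum_vw_v\ln|z|_v=0\qquad(z\in K,\ z\ne0).$$
All the sums over $v$ below have finitely many non zero terms.

### A.2 Energy

Let $r_v=\min_{S\in\Sigma}|S|_v$. Define
$$\begin{array}{lll}
\rho_v=r_v,&g_v(z)=\ln\max(|z|_v,\rho_v)&\text{for finite }v,\\[2pt]
\rho_v=r_v/\sqrt n,\quad&g_v(z)=\tfrac12\ln\bigl(|z|_v^2+\rho_v^2\bigr)\quad&\text{for infinite }v.
\end{array}$$
Set $G=\sum_vw_vg_v$ and $\Delta=-\sum_vw_v\ln\rho_v$. The product formula gives $\Delta\ge0$ and
$$G(0)=-\Delta,\qquad G(z)\ge0\ \ (z\ne0),\qquad G(S)\le\frac1{2n}\ \ (S\in\Sigma).\tag{8}$$

For non empty finite $U,V\subset K$, let $E_v(U,V)$ be the mean of $g_v(a-b)$ over $a\in U$ and $b\in V$. Set
$$D_v(U,V)^2=2E_v(U,V)-E_v(U,U)-E_v(V,V).$$
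This is the square of a Hilbert seminorm of the difference between the uniform measures on $U$ and $V$. Indeed, $g_v(z)-\ln\rho_v$ equals
$$\int_{\rho_v}^\infty\bigl(1-\mathbf 1_{|z|_v\le t}\bigr)\frac{dt}t\qquad\text{or}\qquad\frac12\int_0^\infty\bigl(1-e^{-t|z|_v^2}\bigr)e^{-t\rho_v^2}\,\frac{dt}t,$$
for finite and infinite $v$ respectively. The kernel $\mathbf 1_{|a-b|_v\le t}$ is the indicator of an equivalence relation, and $e^{-t|a-b|_v^2}$ is a Gaussian kernel. Both are positive semidefinite.

Put $E=\sum_vw_vE_v$ and $D^2=\sum_vw_vD_v^2$. Each $D_v$, as well as $D$, satisfies the triangle inequality and is invariant under a common translation of $U$ and $V$.

### A.3 Translations by $\Sigma$

Let $\delta^2=(2\Delta+1)/n$. It is proved here that
$$E(X,X)\le\delta^2\qquad\text{and}\qquad D(X+S,X)\le5\delta\quad(S\in\Sigma).\tag{9}$$

By (8), each of $E(X,X)$, $E(Y,Y)$ and $E(Z,Z)$ is at least $-\Delta/n$. For $z\in Z$, (8) also gives $E(X+z,-Y)\le1/2n$. Hence
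$$0\le D(X+z,-Y)^2\le\frac1n-E(X,X)-E(Y,Y)\le\delta^2.$$
In particular $E(X,X)\le(1+\Delta)/n$, which proves the first part of (9).

Since $-Y=Y-\eta$, it also follows that $D(X+z+\eta,Y)\le\delta$. The three sets may be permuted. For $S=x+y+z$, the four distances
$$D(X+z+\eta,Y),\quad D(Y+x+\zeta,Z),\quad D(Z+y+\xi,X),\quad D\bigl(Y+(\zeta-z)+\xi,X\bigr)$$
are therefore at most $\delta$.

Let $\omega=\xi+\eta+\zeta$. The first three distances give $D(X+S+\omega,X)\le3\delta$. The first and the fourth give $D(X+\omega,X)\le2\delta$. The second part of (9) follows.

### A.4 Upper bound for $\Delta$

Let $R_v=\max_{i\le L}|S_i|_v$ and $h=\sum_vw_v\ln R_v$. The product formula gives $h\ge0$.

By (7), $1/r_v\le\max_i1/|S_i|_v$ at the finite places. The same holds at the infinite places with a factor $L$. Moreover
$$\ln\max_i\frac1{|S_i|_v}\le-\ln R_v+\sum_{i=1}^L\ln\frac{R_v}{|S_i|_v}.$$
Summing over the places gives $\Delta\le(L-1)h+\ln L+\frac12\ln n$. With $\ell=L+\ln n$, it is deduced that
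$$\Delta\le\ell(h+1)\qquad\text{and}\qquad\delta^2\le2\ell(h+1)/n.\tag{10}$$

### A.5 Arithmetic progressions

Let $\chi_v=1$ for infinite $v$, and $\chi_v=0$ otherwise. For $z,t\in K$ with $t\ne0$, and for any integer $k\ge2$,
$$\sum_{j=1}^kg_v(z+jt)\ \ge\ \ln\rho_v+\ln|(k-1)!|_v+(k-1)\bigl(\ln|t|_v-\chi_v\ln4\bigr).\tag{11}$$

Indeed, let $j_0$ minimize $|z+jt|_v$. The term $j_0$ is at least $\ln\rho_v$. For $j\ne j_0$, the triangle inequality gives $|z+jt|_v\ge2^{-\chi_v}|(j-j_0)t|_v$. Finally,
$$\prod_{j\ne j_0}(j-j_0)=\pm(k-1)!\Big/\binom{k-1}{j_0-1},$$
and the binomial coefficient has $v$-absolute value at most $2^{(k-1)\chi_v}$.

### A.6 Conclusion

Take $k=\lceil4\ell\rceil$, so that $4\le k\le5\ell$. For each $v$, choose $i(v)$ with $|S_{i(v)}|_v=R_v$. Set $t_v=S_{i(v)}$ at the finite places, and $t_v=11S_{i(v)}$ at the infinite places. Since $\ln(11/4)>1$,
$$\ln|t_v|_v-\chi_v\ln4\ge\ln R_v+\chi_v.$$

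For $1\le j\le k$, translation invariance and the triangle inequality give
$$E_v(X+jt_v,X)=E_v(X,X)+\tfrac12D_v(X+jt_v,X)^2\le E_v(X,X)+\frac{121k^2}2\sum_{i=1}^LD_v(X+S_i,X)^2.$$
Average over $j$, and bound the left side from below by (11). Then sum over $v$ with the weights $w_v$. The term $\ln|(k-1)!|_v$ disappears by the product formula. By (9),
$$-\frac\Delta k+\frac{k-1}k(h+1)\ \le\ \delta^2+\frac{121\cdot25}2k^2L\delta^2\ \le\ 1513\,k^2L\,\delta^2.$$

By (10), the left side is at least $(h+1)/2$, and the right side is at most $75650\,\ell^4(h+1)/n$. The factor $h+1$ cancels, and $n\le151300\,\ell^4<(20\ell)^4$. Thus $L>n^{1/4}/20-\ln n$. □□□

## Appendix B. Proof: lower bound for the growth

To be proved: *a normal space which is not discrete, and has $\Lambda<\infty$, satisfies $\varepsilon\ge e(\Lambda)$.*

Fix $\lambda>\Lambda$ and $0<u<1/(1+\lambda)$. It suffices to show that
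$$\varepsilon\ge u\left(1-\frac{\lambda u}{1-u}\right).\tag{12}$$
Indeed, with $y=\lambda u/(1-u)$, the right side is $y(1-y)/(\lambda+y)$. By (2), this gives $\varepsilon\ge e(\lambda)$, and one lets $\lambda$ decrease to $\Lambda$.

It may be assumed that $\varepsilon<u$. Fix $u'$ with $\varepsilon<u'<u$. The proof constructs a function $\Psi$ which measures, on average over the depths, how light the worlds around a point are. The antecedent is then chosen where $\Psi$ is large.

### B.1 Light worlds

Let $\theta_j$ be the largest number such that $P(p_j\ge\theta_j)\ge u'$. The sequence $(\theta_j)$ is non increasing, and
$$P(p_j>\theta_j)<u',\qquad\theta_j\ge(1-u')/N_j.\tag{13}$$
The second inequality follows from the first, because $P(p_j\le\theta_j)\le N_j\theta_j$.

**Lemma.** *For all $j$ and all $t>0$,*
$$P(p_j\le t\,\theta_{j+1})\le\frac t{u'-\varepsilon}.\tag{14}$$

**Proof.** Let $A=\{p_j\le t\theta_{j+1}\}\in M_j$. Assume that $t<1$ and $P(A)>0$, since the claim is otherwise trivial.

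The atoms of $M_{j+1}$ with probability at least $\theta_{j+1}$ lie in $\bar A$. Their total probability is at least $u'$, and there are at most $1/\theta_{j+1}$ of them. By (4), they are sent into a union $B\subset A$ of at most $1/\theta_{j+1}$ atoms of $M_j$. Thus $\sigma(B)\ge u'$ and $P(B)\le t$. By (5), $u'-t/P(A)\le\varepsilon$. □□□

*Corollary.* $\theta_j\to0$.

Otherwise (14) would imply $\lim_jp_j(x)>0$ for almost every $x$. This limit is $P(\{x\})$, so the space would be discrete.

### B.2 Construction of $\Psi$

**Proposition.** *There are a Borel function $\Psi:\Omega\to[0,\infty)$ and a Borel set $\Omega'$ of probability $1$ such that:*

1. *$\Psi$ vanishes at every point of positive mass;*
2. *$P(\Psi=0)\le u'$;*
3. *if $x,y\in\Omega'$, $\lambda'>\lambda$ and $p_{j+1}(x)\le p_j(y)/\lambda'$ for all large $j$, then $\Psi(x)\ge(\lambda'/\lambda)^{1/4}\Psi(y)$.*

**Proof.** Fix $\lambda_1$ with $\Lambda<\lambda_1<\lambda$. By (13), there are infinitely many $n$ with $\theta_n\ge\lambda_1^{-n}$. Only these $n$ are considered. For each of them, define
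$$b_n=\theta_n,\qquad b_j=\min(\theta_j,\lambda b_{j+1})\quad(0\le j<n).$$
The $b_j$ depend on $n$. They are non increasing in $j$, and $b_0\le1$.

Call $j<n$ *good* if $b_j=\theta_j$. Every other index has $b_j=\lambda b_{j+1}$. Since $b_0/b_n\le\lambda_1^n$, there are at least $\kappa n$ good indices, where $\kappa=1-\ln\lambda_1/\ln\lambda>0$. This is the counting argument of Pliss [15].

Set
$$\Psi_n=\frac1n\sum_{j<n}\left(\frac{b_j}{p_j}\right)^{1/4}.$$
Since $b_j\le\lambda\theta_{j+1}$, (14) gives $P(b_j/p_j\ge T)\le\lambda/((u'-\varepsilon)T)$. The functions $(b_j/p_j)^{1/4}$, and hence the $\Psi_n$, are therefore bounded in $L^2(P)$, uniformly in $j$ and $n$.

By weak compactness and Mazur's lemma, there are convex combinations $\Phi_l$ of the $\Psi_n$ with $n\ge l$ which converge in $L^2$ to a function $\Psi\ge0$. Passing to a subsequence, they converge almost everywhere. The last term $\frac1n(b_{n-1}/p_{n-1})^{1/4}$ of $\Psi_n$ tends to $0$ almost everywhere, since its squared norms are summable. Let $\Omega'$ be the set where both convergences hold and where all the $p_j$ are positive.

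*Proof of 1.* At a point of mass $q>0$, we have $\Psi_n\le\frac1n\sum_{j<n}(\theta_j/q)^{1/4}$, which tends to $0$.

*Proof of 2.* Let $Z=\{\Psi=0\}$, and assume $P(Z)>u'$. For a good $j$, (13) gives $b_j/p_j\ge1$ outside a set of probability less than $u'$. Hence $\int_Z\Psi_n\,dP\ge\kappa(P(Z)-u')>0$. This bound passes to $\Psi$, which is a contradiction.

*Proof of 3.* Since $b_{j+1}\ge b_j/\lambda$, there is $j_0$, independent of $n$, such that
$$\frac{b_{j+1}}{p_{j+1}(x)}\ge\frac{\lambda'}\lambda\cdot\frac{b_j}{p_j(y)}\qquad(j_0\le j\le n-2).$$
Take fourth roots and sum. The first $j_0$ terms and the last term of $\Psi_n(y)$ contribute $o(1)$. Thus $\Psi_n(x)\ge(\lambda'/\lambda)^{1/4}\Psi_n(y)-o(1)$, and the inequality passes to $\Psi$. □□□

### B.3 Choice of the antecedent

Choose $t$ with $P(\Psi<t)\le u\le P(\Psi\le t)$. By property 2, $t>0$. By property 1, $P$ has no atom in $\{\Psi=t\}$. There is therefore a Borel set $U$ with
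$$\{\Psi<t\}\subset U\subset\{\Psi\le t\},\qquad P(U)=u.$$

For a small $\delta>0$, choose $A\in M$ with $P(\bar A\,\triangle\,U)<\delta$. Put $u_A=P(\bar A)$, and let $s$ and $\sigma$ be given by the selection lemma. Define
$$\varphi(y)=\limsup_j\frac{\sigma([y]_j)}{p_j(y)},$$
the ratio being infinite when $p_j(y)=0$. By the martingale convergence theorem, applied under $P+\sigma$, the set $\{\varphi=\infty\}$ is $P$-null, and $\sigma$ has the density $\varphi$ with respect to $P$ on $\{\varphi<\infty\}$.

Set $T=A\cap\{\varphi<1/\lambda\}$ and $B=A\setminus T$. Then
$$\sigma\le P\ \text{ on }T,\qquad P(B)\le\lambda\,\sigma(B).\tag{15}$$

Let $x\in\bar A\cap\Omega'$, and assume that $y=s(x)$ belongs to $T\cap\Omega'$. By (4), there is $\lambda'>\lambda$ such that, for all large $j$,
$$p_{j+1}(x)\le\sigma([y]_j)\le p_j(y)/\lambda'.$$
If $y\notin U$, then $\Psi(y)\ge t$. Property 3 then gives $\Psi(x)>t$, so that $x\notin U$.

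By (15), $\sigma(T\setminus\Omega')=0$. It follows that
$$\sigma(T)\le P(\bar A\setminus U)+\sigma(T\cap U)\le P(\bar A\setminus U)+P(A\cap U)<\delta.$$
Hence $\sigma(B)\ge u_A-\delta$. For $\delta$ small enough, (5) and (15) give
$$\varepsilon\ \ge\ \sigma(B)\left(1-\frac{\lambda u_A}{1-u_A}\right)\ \ge\ (u_A-\delta)\left(1-\frac{\lambda u_A}{1-u_A}\right).$$
As $\delta\to0$, $u_A$ tends to $u$, and (12) is obtained. □□□
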